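# Approximation thresholds for maximizing a sum of local functions over a convex set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth non-negative DR-submodular function can be maximized within a factor $1/4$, up to a small additive error, over any convex set containing the origin. We characterize the corresponding threshold for every family of Lipschitz functions, when the objective is a weighted average of members of the family applied to tuples of variables. No submodularity is assumed. One inequality between the members and their concave envelopes decides whether a guarantee $\alpha\,\mathrm{OPT}-\beta$ is attainable. If it holds, a Frank-Wolfe algorithm attains the guarantee up to any fixed additive error, in polynomial time for a finite family. If it fails, the guarantee is NP-hard over explicit polytopes, is impossible in time $2^{n^{1-\gamma}}$ for any $\gamma>0$ under the Exponential Time Hypothesis, and requires exponentially many calls to a linear maximization oracle. For finite families of non-negative $C^1$ functions and polytopes containing the origin, we remove the additive error and determine exactly when the threshold is positive. In particular, beating $1/4$ is NP-hard already for the quadratic $\sum_i x_{2i-1}(1-x_{2i})$.

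## 1 Introduction

We study the problem
$$
x^*\in\arg\max_{x\in P}F(x),\qquad F(x)=\sum_{j=1}^J w_j f_j(x_{S_j}),\tag{1}
$$
under four assumptions.

(i) $P\subseteq[0,1]^n$ is compact and convex, and a point $a\in P$ with $\|a\|_\infty\le h$ is given. Here $h\in[0,1]$ is a fixed rational. Thus $h=0$ means $\mathbf 0\in P$, while $h=1$ allows every nonempty $P$.

(ii) Each $f_j$ belongs to a fixed family $\Gamma$ of real-valued Lipschitz functions on unit cubes. We write $k$ for the largest arity in an instance, and $\Lambda>0$ for a common Lipschitz constant of its terms in the $\ell_1$-norm.

(iii) Each $S_j$ is a tuple of distinct indices, and different tuples may overlap. The weights are non-negative and sum to one.

(iv) The terms of $F$ are known. In the *oracle model*, $P$ is accessed by maximizing linear functions over it, and only these calls are counted. In the *explicit model*, $P$ is given by rational linear inequalities, $a$ and the weights are rational, the terms come from a fixed finite subfamily of $\Gamma$, and running time is counted.

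Earlier work on general convex sets concentrates on non-negative DR-submodular objectives, those whose gradient is coordinatewise non-increasing. For $h=1$, no constant ratio is possible with polynomially many value queries (Vondrák, 2013). Dürr et al. (2020) obtained the ratio $(1-h)/(3\sqrt3)$. Du et al. (2022) raised it to $(1-h)/4$ and asked whether sub-exponential time can give more. Du (2022) reached the same ratio in polynomial time. Mualem and Feldman (2023) proved it optimal when the objective is hidden behind an oracle.

That lower bound does not apply to an objective that can be read off the input, such as a quadratic. The transfer of oracle bounds by Dobzinski and Vondrák (2012) produces succinct objectives of unbounded arity. It is also natural to ask which property of the objective makes a constant ratio possible at all, and what replaces $1/4$ without diminishing returns.

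We answer these questions for problem (1) and for all guarantees of the form
$$
F(x)\ge\alpha F(x^*)-\beta,\qquad \alpha\ge0,\ \beta\in\mathbb R .
$$
The concave envelope of $f$ is
$$
f^+(y)=\sup\{\mathbb E f(Z):\ Z\text{ finitely supported in the cube},\ \mathbb EZ=y\}.
$$
Call $(\alpha,\beta)$ **admissible** for $(\Gamma,h)$ if there is one probability measure $\nu$ on $[0,1]$ such that
$$
\int f\big((1-t)a+ty\big)\,d\nu(t)\ \ge\ \alpha f^+(y)-\beta\tag{2}
$$
for all $f\in\Gamma$ and all $a,y$ in the cube of $f$ with $\|a\|_\infty\le h$. If the members of $\Gamma$ are non-negative and not all zero, let $\rho_h(\Gamma)$ be the largest $\alpha$ for which $(\alpha,0)$ is admissible.

Our main result is that admissibility is the exact boundary of tractability.

- An admissible pair is attained up to an additive error $(3\alpha+1)k\Lambda/\sqrt T$ with $T$ linear maximizations (Theorem 1).
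- Any other pair is NP-hard in the explicit model, and cannot be attained there in time $2^{n^{1-\gamma}}$ under the Exponential Time Hypothesis (ETH). In the oracle model it needs $e^{\Omega(n)}$ calls (Theorem 2).

For $h=0$ and a finite family of non-negative $C^1$ functions, $\rho_0(\Gamma)$ is a purely multiplicative threshold. It is positive exactly when each member vanishing at the origin lies below a multiple of its tangent plane there (Theorem 3). For multilinear families, the same number is the threshold for 0–1 programs with wide linear constraints (Theorem 4).

Two applications follow. First, the ratio $(1-h)/4$ is optimal for DR-submodular quadratics and softmax extensions over explicit polytopes, unless P = NP. Under ETH this answers the question of Du et al. (2022) in the explicit model, for time $2^{n^{1-\gamma}}$. Second, revenue maximization on an undirected network, one of their motivating problems, ceases to be DR-submodular when its saturation parameter $\lambda$ exceeds $\ln2$. For $h=0$ its threshold is $(\ln4+o(1))/\ln\lambda$ as $\lambda\to\infty$.

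Our theorem is analogous to that of Raghavendra (2008) for constraint satisfaction without side constraints. There the optimal relaxation is semidefinite and the reduction starts from Unique Games. Here concave envelopes and Label Cover suffice. Chen et al. (2027) characterize the objective-oracle threshold for DR-submodular functions over down-closed sets. Du (2026) studies concave relaxations with downward recovery for DR-submodular polynomials, and explicit hardness under a cardinality constraint.

Condition (2) is a dilated form of the correlation gap (Agrawal et al., 2010) and is closely related to upper-linearizability (Pedramfar and Aggarwal, 2024). Aggarwal and Du (2026) use distributions with a given mean to limit what a recovery map can achieve. We show that, over general convex sets, such distributions limit every efficient algorithm. The reduction combines the linear encoding of two-prover games (Feige and Lovász, 1992; Bellare and Rogaway, 1995) with long-code indexing (Bellare et al., 1998), in the spirit of Feige (1998). The oracle bound hides a point outside a ball, as in Brieden et al. (2001).

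Section 2 gives the algorithm, Section 3 the lower bounds, and Section 4 the consequences. Section 5 closes with open questions.

## 2 The Frank-Wolfe algorithm

Fix an integer $m\ge1$, and put $T=m^2$ and $\eta=2/(\Lambda m)$. A *grid distribution* is a distribution on points with coordinates in $\{0,1/m,\dots,1\}$. For a term $f$, define
$$
\varphi_f(y)=\max\Big\{\mathbb Ef(Z)-\frac{\|\mathbb EZ-y\|_2^2}{2\eta}:\ Z\text{ has a grid distribution}\Big\},\tag{3}
$$
and let $\Phi(y)=\sum_jw_j\varphi_{f_j}(y_{S_j})$.

> **Algorithm FW-Env$(F,P,a,m)$**
>
> 1. Set $y^0=a$.
> 2. For $i=0,\dots,T-1$, choose $v^i\in\arg\max_{v\in P}\langle\nabla\Phi(y^i),v\rangle$ and set $y^{i+1}=y^i+\frac{2}{i+2}(v^i-y^i)$.
> 3. Among the points $(1-t)a+ty^T$ with $t\in\{0,1/m,\dots,1\}$, return one maximizing $F$.

We make three remarks.

(1) The output is feasible by convexity. The algorithm does not use $\alpha$, $\beta$ or $\nu$, so a single run serves all admissible pairs.

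(2) Problem (3) is a convex quadratic program in at most $(m+1)^k$ variables. Its solution gives the gradient, by Lemma 2 below.

(3) In the explicit model, first replace each of the finitely many functions by a rational polynomial within uniform distance $\varepsilon$. This changes (2) and the final guarantee by $O((1+\alpha)\varepsilon)$. For fixed $m$ the algorithm then runs in polynomial time.

### 2.1 Analysis

#### 2.1.1 Two lemmas

**Lemma 1.** *If $f$ is $\Lambda$-Lipschitz in the $\ell_1$-norm, then so is $f^+$.*

*Proof.* Let $\mathbb EZ=y$, and let $y'$ be another point of the cube. Define $Z'$ coordinatewise. If $y_i'<y_i$, put $Z_i'=Z_iy_i'/y_i$. If $y_i'>y_i$, put $1-Z_i'=(1-Z_i)(1-y_i')/(1-y_i)$. Otherwise put $Z_i'=Z_i$.

Then $Z'$ lies in the cube and has mean $y'$. Each difference $Z_i'-Z_i$ has constant sign, so $\mathbb E\|Z'-Z\|_1=\|y'-y\|_1$. Hence $f^+(y')\ge\mathbb Ef(Z)-\Lambda\|y'-y\|_1$. Take the supremum over $Z$. ∎

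**Lemma 2.** *The function $\varphi_f$ is concave and differentiable, and*
$$
\varphi_f(y')\ge\varphi_f(y)+\langle\nabla\varphi_f(y),y'-y\rangle-\frac{\|y'-y\|_2^2}{2\eta}.\tag{4}
$$
*On the cube,*
$$
f(y)-k\Lambda/m\le\varphi_f(y)\le f^+(y)+k\Lambda/m.\tag{5}
$$

*Proof.* The expression in (3) is jointly concave in $y$ and the distribution, so $\varphi_f$ is concave on the whole space. Let $Z$ be optimal at $y$. Using the same $Z$ at $y'$ gives (4) with the vector $(\mathbb EZ-y)/\eta$ in place of the gradient. That bound forces every supergradient at $y$ to equal this vector, so it is the gradient.

For the lower bound in (5), round $y$ to neighboring grid points while preserving its mean. For the upper bound, put $r=\|\mathbb EZ-y\|_2$. By Lemma 1,
$$
\varphi_f(y)\le f^+(y)+\Lambda\sqrt k\,r-\frac{r^2}{2\eta}\le f^+(y)+\frac{\eta k\Lambda^2}{2}=f^+(y)+\frac{k\Lambda}{m}.\qquad∎
$$

#### 2.1.2 The Lyapunov function

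We write the standard Frank-Wolfe estimate (Jaggi, 2013) in terms of
$$
E_i=i(i+1)\big(\Phi(y^i)-\Phi(x^*)\big).
$$

**Lemma 3.** *$E_{i+1}-E_i\ge-k\Lambda m$ for $i=0,\dots,T-1$.*

*Proof.* Put $\theta=2/(i+2)$. Every term involves at most $k$ coordinates, and each coordinate moves by at most $\theta$. By (4), the choice of $v^i$ and concavity,
$$
\begin{aligned}
\Phi(y^{i+1})&\ge\Phi(y^i)+\theta\langle\nabla\Phi(y^i),x^*-y^i\rangle-\frac{\theta^2k}{2\eta}\\
&\ge(1-\theta)\Phi(y^i)+\theta\Phi(x^*)-\frac{\theta^2k}{2\eta}.
\end{aligned}
$$
Subtract $\Phi(x^*)$ and multiply by $(i+1)(i+2)$. This gives $E_{i+1}\ge E_i-2k/\eta$. ∎

#### 2.1.3 Approximation guarantee and convergence rate

**Theorem 1.** *Under (i)–(iv), the output $x$ of FW-Env satisfies, for every admissible pair $(\alpha,\beta)$,*
$$
F(x)\ge\alpha F(x^*)-\beta-\frac{(3\alpha+1)k\Lambda}{\sqrt T}.
$$

*Proof.* Summing Lemma 3 gives $\Phi(y^T)\ge\Phi(x^*)-k\Lambda/m$. With both sides of (5), this yields
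$$
\sum_jw_jf_j^+(y^T_{S_j})\ge F(x^*)-3k\Lambda/m.
$$
The measure $\nu$ in (2) is common to all terms. Therefore, for every $y$ in the cube,
$$
\max_{t\in[0,1]}F\big((1-t)a+ty\big)\ge\alpha\sum_jw_jf_j^+(y_{S_j})-\beta.\tag{6}
$$
Apply this to $y^T$. Restricting $t$ to the grid loses at most $k\Lambda/m$. ∎

## 3 The matching lower bounds

Throughout this section, $(\alpha,\beta)$ is not admissible. We first extract a block of constant size on which (2) fails for all $t$ at once. We then build feasible sets in which it is hard to move many copies of this block away from one line segment.

### 3.1 A finite obstruction

**Lemma 4.** *There are an equally weighted average $g:[0,1]^d\to\mathbb R$ of members of $\Gamma$ on disjoint tuples, a rational point $a\in[0,h]^d$, and rational points $z_1,\dots,z_M\in[0,1]^d$ with mean $y$, such that*
$$
s_*:=\max_{t\in[0,1]}g\big((1-t)a+ty\big)<\alpha c_*-\beta,\qquad c_*:=\frac1M\sum_{i=1}^Mg(z_i).\tag{7}
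$$

*Proof.* For each triple $(f,a,y)$ allowed in (2), consider the continuous function
$$
t\mapsto f\big((1-t)a+ty\big)-\alpha f^+(y)+\beta .
$$
Suppose the convex hull of these functions misses the open convex cone of strictly negative functions in $C[0,1]$. The Hahn–Banach theorem gives a nonzero continuous functional that is non-positive on the cone and non-negative on the hull. By the Riesz representation theorem it is a positive measure. After normalization it satisfies (2), a contradiction.

Thus some finite convex combination, with weights $w_j$ and triples $(f_j,a^j,y^j)$, is negative throughout $[0,1]$. Let $g=\sum_jw_jf_j$ on disjoint tuples. Choose finitely supported $Z^j$ with mean $y^j$ and with $\mathbb Ef_j(Z^j)$ sufficiently close to $f_j^+(y^j)$. Concatenate the $a^j$ into $a$ and the $Z^j$ into $Z$. Then
$$
\max_tg\big((1-t)a+t\,\mathbb EZ\big)<\alpha\,\mathbb Eg(Z)-\beta .
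$$
This strict inequality survives small perturbations. We may therefore take the weights, the point $a$, and the atoms and probabilities of $Z$ to be rational. Repeating atoms makes $Z$ uniform on a list. Repeating terms on fresh variables makes the weights equal. ∎

Conversely, (7) contradicts (2). Since (7) is strict, the admissible pairs form a closed set. Taking $y$ to be a maximizer of a nonzero $f\ge0$ shows that $\alpha\le1$ whenever $(\alpha,0)$ is admissible. Hence $\rho_h(\Gamma)\in[0,1]$ is well defined.

Fix the data of Lemma 4. Let $\Gamma_0$ be the finite subfamily used in $g$, let $\Lambda$ be an $\ell_1$-Lipschitz constant of $g$, and put
$$
\varepsilon_0=(\alpha c_*-\beta-s_*)/3.
$$

### 3.2 An explicit polytope

A Label Cover instance consists of a bipartite graph $(U,V,\mathcal E)$ without isolated vertices, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. We use the following theorem of Moshkovitz and Raz (2010).

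> For every constant $\delta>0$, a polynomial-time reduction maps 3SAT formulas of size $N$ to Label Cover instances of size $N^{1+o(1)}$ with alphabets of constant size. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a $\delta$ fraction of the edges.

Take such an instance with rational $\delta\le1$. Let $\Omega$ be the set of all maps $\omega:\Sigma'\to\{1,\dots,M\}$. Introduce variables $\tau,p_{u,\sigma},q_{v,\ell}\in[0,1]$, and a block $x_{e,\omega}\in[0,1]^d$ for each $e\in\mathcal E$ and $\omega\in\Omega$. The polytope $P$ is defined by
$$
\begin{aligned}
\sum_{\sigma\in\Sigma}p_{u,\sigma}&=\tau&&(u\in U),\\
q_{v,\ell}&=\sum_{\sigma:\,\pi_e(\sigma)=\ell}p_{u,\sigma}&&(e=(u,v),\ \ell\in\Sigma'),\\
x_{e,\omega}&=(1-\tau)a+\sum_{\ell\in\Sigma'}q_{v,\ell}\,z_{\omega(\ell)}&&(e=(u,v),\ \omega\in\Omega).
\end{aligned}\tag{8}
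$$
The objective $F$ is the average of $g(x_{e,\omega})$ over all $e$ and $\omega$.

There are $O(|\mathcal E|)$ variables and equations. Setting $\tau,p,q$ to zero and every block to $a$ gives the point required in (i). For $h=0$ the equations are homogeneous.

The next lemma allows small violations of (8), which Section 4.2 will need.

**Lemma 5.** *Let $\xi=\delta/(|\Sigma'|+2)$.*

*(a) If the formula is satisfiable, some point of $P$ has value $c_*$.*

*(b) Otherwise, every point of the cube satisfying each scalar equation of (8) within $\xi$ has value at most $s_*+3\Lambda d\sqrt\delta$.*

*Proof.* (a) Let $\tau=1$, and let $p,q$ be the indicators of a satisfying labeling. If $v$ has label $\ell$, then $x_{e,\omega}=z_{\omega(\ell)}$. For uniform $\omega$, this point is uniform on the list $z_1,\dots,z_M$.

(b) The first two lines of (8) give
$$
\Big|\sum_\sigma p_{u,\sigma}-\tau\Big|\le\xi,\qquad\Big|\sum_\ell q_{v,\ell}-\tau\Big|\le(|\Sigma'|+1)\xi .
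$$
In particular, both sums are at most 2. Label the vertices independently, giving $u$ the label $\sigma$ with probability at least $p_{u,\sigma}/2$, and $v$ the label $\ell$ with probability at least $q_{v,\ell}/2$. The edge $e=(u,v)$ is then satisfied with probability at least
$$
\frac14\sum_\ell q_{v,\ell}(q_{v,\ell}-\xi)\ge\frac14\Big(\sum_\ell q_{v,\ell}^2-2\xi\Big).
$$
No labeling satisfies more than a $\delta$ fraction of the edges, so
$$
\mathbb E_e\sum_\ell q_{v,\ell}^2\le4\delta+2\xi\le5\delta.\tag{9}
$$

Put $\bar x=(1-\tau)a+\tau y$. By the third line of (8), each coordinate of $x_{e,\omega}-\bar x$ is within $(|\Sigma'|+2)\xi=\delta$ of the corresponding coordinate of
$$
\sum_\ell q_{v,\ell}\,(z_{\omega(\ell)}-y).
$$
For uniform $\omega$, the summands are independent and have mean zero. Each coordinate of the sum therefore has variance at most $\frac14\sum_\ell q_{v,\ell}^2$. By (9) and the Cauchy–Schwarz inequality,
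$$
\mathbb E_{e,\omega}\|x_{e,\omega}-\bar x\|_1\le d\big(\sqrt{5\delta/4}+\delta\big)\le3d\sqrt\delta .
$$
The claim follows because $g$ is $\Lambda$-Lipschitz and $g(\bar x)\le s_*$. ∎

### 3.3 A hidden point

Let $n=dN$, and let $\mathbf a$ and $\mathbf y$ consist of $N$ copies of $a$ and $y$. Let $\mathbf Z$ consist of $N$ independent uniform samples from the list $z_1,\dots,z_M$. For $r>0$, define
$$
B=\{x\in[0,1]^n:\|x-\mathbf y\|_2\le r\sqrt N\},
$$
$$
P_0=\operatorname{conv}(B\cup\{\mathbf a\}),\qquad P_{\mathbf Z}=\operatorname{conv}(P_0\cup\{\mathbf Z\}).
$$

**Lemma 6.** *For every fixed $\zeta\in\mathbb R^n$,*
$$
\Pr\Big[\langle\zeta,\mathbf Z\rangle>\max_{x\in P_0}\langle\zeta,x\rangle\Big]\le e^{-2r^2N/d}.
$$

*Proof.* Let $\hat x$ maximize $\langle\zeta,\cdot\rangle$ over $B$. The point $\mathbf y$ of the cube satisfies the ball constraint strictly, so the Karush–Kuhn–Tucker conditions apply. They give a non-negative multiple $\zeta'$ of $\hat x-\mathbf y$ such that $\hat x$ maximizes $\langle\zeta-\zeta',\cdot\rangle$ over the cube, and either $\zeta'=0$ or $\|\hat x-\mathbf y\|_2=r\sqrt N$. Hence
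$$
\langle\zeta,\mathbf Z-\hat x\rangle\le\langle\zeta',\mathbf Z-\hat x\rangle=\langle\zeta',\mathbf Z-\mathbf y\rangle-r\sqrt N\|\zeta'\|_2 .
$$
If $\zeta'=0$, the event is empty. Otherwise, the last inner product is a sum of $N$ independent centered variables whose squared ranges total at most $d\|\zeta'\|_2^2$. Hoeffding's inequality gives the bound. ∎

### 3.4 Hardness of every inadmissible pair

**Theorem 2.** *Suppose $(\alpha,\beta)$ is not admissible for $(\Gamma,h)$. There are a finite $\Gamma_0\subseteq\Gamma$ and constants $\varepsilon_0,\kappa>0$ such that the following hold for the task of finding $x\in P$ with*
$$
F(x)\ge\alpha F(x^*)-\beta-\varepsilon_0\tag{10}
$$
*on instances with terms in $\Gamma_0$.*

*(a) In the explicit model, the task has no polynomial-time algorithm unless P = NP. Under ETH, it has no algorithm running in time $2^{n^{1-\gamma}}$ times a polynomial in the input size, for any $\gamma>0$.*

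*(b) In the oracle model, for infinitely many $n$, every randomized algorithm making at most $e^{\kappa n}$ calls succeeds with probability at most $e^{-\kappa n}$ on some instance.*

*Both statements hold with equal weights and disjoint tuples. For $h=0$, the polytopes in (a) are intersections of the cube with linear subspaces.*

*Proof.* (a) Use (8) with $3\Lambda d\sqrt\delta\le\varepsilon_0$. If the formula is satisfiable, Lemma 5 and (10) give
$$
F(x)\ge\alpha c_*-\beta-\varepsilon_0=s_*+2\varepsilon_0.
$$
Otherwise, every feasible point has value at most $s_*+\varepsilon_0$. Evaluating the output with a fixed rational polynomial within $\varepsilon_0/3$ of $g$ distinguishes the two cases.

For a formula of size $N$ we have $n=N^{1+o(1)}$. The stated running time would thus decide 3SAT in time $2^{o(N)}$, contradicting ETH (Impagliazzo et al., 2001).

(b) Choose $r$ with $(\Lambda\sqrt d+\alpha)r<2\varepsilon_0$. Let $F$ be the average of $g$ over the $N$ blocks, and let the feasible set be $P_{\mathbf Z}$. Every point of $P_0$ is $(1-t)\mathbf a+tb$ for some $b\in B$, and $\|b-\mathbf y\|_1\le N\sqrt d\,r$. Therefore
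$$
F\le s_*+\Lambda\sqrt d\,r\quad\text{on }P_0.
$$
By Hoeffding's inequality, $F(\mathbf Z)\ge c_*-r$ except with probability $e^{-\Omega(N)}$. When this holds, no point of $P_0$ satisfies (10).

Fix an oracle for $P_0$. Let the oracle for $P_{\mathbf Z}$ give the same answer whenever that answer is valid. Fix the algorithm's random bits and run it against $P_0$. This determines its at most $Q$ query directions and its output, independently of $\mathbf Z$. If the output is outside $P_0$, add one direction that strictly separates it from $P_0$.

Except with probability $(Q+1)e^{-2r^2N/d}$, the event of Lemma 6 occurs for none of these directions. The run against $P_{\mathbf Z}$ is then identical, and its output either lies in $P_0$ or is infeasible. The average success probability is thus at most
$$
(Q+1)e^{-2r^2N/d}+e^{-\Omega(N)}.
$$
This proves (b) for sufficiently small $\kappa$. ∎

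For $h=1$ the criterion is especially simple. Taking $a=y$ in one direction and the point mass at $t=1$ in the other shows that $(\alpha,\beta)$ is admissible exactly when $f\ge\alpha f^+-\beta$ for all $f\in\Gamma$. Over arbitrary polytopes, the worst-case guarantee of the termwise concave relaxation therefore cannot be improved in polynomial time unless P = NP.

## 4 Consequences

### 4.1 When a constant ratio exists

**Theorem 3.** *Let $\Gamma$ be a finite family of non-negative $C^1$ functions, not all zero. Let $h=0$ and $\rho=\rho_0(\Gamma)$.*

*(a) $\rho>0$ if and only if there is a constant $C$ such that every $f\in\Gamma$ with $f(\mathbf 0)=0$ satisfies*
$$
f(z)\le C\langle\nabla f(\mathbf 0),z\rangle\quad\text{on its cube}.\tag{11}
$$

*(b) For every $\varepsilon>0$, the explicit problem has a polynomial-time $(\rho-\varepsilon)$-approximation with no additive error, and a $(\rho+\varepsilon)$-approximation is NP-hard.*

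*Proof.* (a) If $f(\mathbf 0)=0$, then $\nabla f(\mathbf 0)\ge0$ and $f^+(sz)\ge sf(z)$ for $s\in[0,1]$. As $s\downarrow0$, condition (2) gives
$$
\rho sf(z)\le\int f(tsz)\,d\nu(t)\le s\langle\nabla f(\mathbf 0),z\rangle+o(s).
$$
So $\rho>0$ implies (11).

Conversely, assume (11). If $f(\mathbf 0)>0$, put $A_f\equiv1$. Otherwise put $I=\{i:\partial_if(\mathbf 0)>0\}$ and $A_f(z)=\sum_{i\in I}z_i$. There are constants $C_1,c_1>0$ and $t_0\in(0,1]$ such that, for all $f\in\Gamma$ and all $z$,
$$
f(z)\le C_1A_f(z),\qquad f(t_0z)\ge c_1A_f(z).\tag{12}
$$
The first bound follows from boundedness or from (11). The second follows from continuity when $f(\mathbf 0)>0$. When $f(\mathbf 0)=0$, choose $t_0$ so that $\partial_if\ge\partial_if(\mathbf 0)/2$ for $i\in I$ whenever all coordinates are at most $t_0$. Then raise the coordinates in $I$ from zero and use $f\ge0$.

Since $A_f$ is affine, $f^+\le C_1A_f$. The point mass at $t_0$ now shows $\rho\ge c_1/C_1$.

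(b) Hardness is Theorem 2. For the algorithm we may assume $\rho>0$. Since $t_0P\subseteq P$, (12) gives
$$
W:=\max_{x\in P}\sum_jw_jA_{f_j}(x_{S_j})\le F(x^*)/c_1.
$$
It suffices to make the error small relative to $W$.

If $f(\mathbf 0)=0$, then $f$ vanishes wherever $z_I=0$. Hence $f(z)=\sum_{i\in I}z_ig_i(z)$, with the continuous functions
$$
g_i(z)=\int_0^1\partial_if(sz_I,z_{I^c})\,ds.
$$
Approximate each $g_i$ uniformly by a rational polynomial. If $f(\mathbf 0)>0$, approximate $f$ itself. For any $\delta>0$ this gives a polynomial $\tilde f$ with $|\tilde f-f|\le\delta A_f$.

By uniform continuity of the approximating polynomials, a sufficiently large constant $m$ has two properties.

- The mean-preserving rounding $Z$ of any $z$ to neighboring grid points satisfies $\mathbb E\tilde f(Z)\ge\tilde f(z)-\delta A_f(z)$.
- $|\tilde f(tz)-\tilde f(t'z)|\le\delta A_f(z)$ whenever $|t-t'|\le1/m$.

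Maximize $\sum_jw_j\mathbb E\tilde f_j(Z^j)$ over $y\in P$ and grid distributions with $\mathbb EZ^j=y_{S_j}$. This is a linear program of polynomial size. Its value is at least $F(x^*)-2\delta W$. At its optimal $y$, the value is at most $\sum_jw_jf_j^+(y_{S_j})+\delta W$. By (6),
$$
\max_tF(ty)\ge\rho\big(F(x^*)-3\delta W\big).
$$
Choosing the best grid value of $t$ for the polynomial objective loses at most another $3\delta W$. Take $\delta=\varepsilon c_1/6$. ∎

### 4.2 Boolean variables

The threshold is not an artifact of fractional solutions. Consider $n'$ constraints $\langle B_i,x\rangle\le b_i$ with rational coefficients of either sign. Call them *wide* if $b_i\ge\|B_i\|_2\ln(n+n')$ for every $i$.

**Theorem 4.** *Let $\Gamma$ be a finite family of non-negative multilinear functions, not all zero, and let $\rho=\rho_0(\Gamma)$. Consider maximizing (1) over $x\in\{0,1\}^n$ subject to wide constraints. For every $\varepsilon>0$, a randomized polynomial-time algorithm has expected ratio $\rho-\varepsilon$, and ratio $\rho+\varepsilon$ is NP-hard.*

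*Proof.* For the algorithm, assume $0<\varepsilon<\rho$. Instances with bounded $n$ are solved by enumeration. Otherwise, apply Theorem 3 to the linear relaxation, obtaining $x$, and round $(1-\varepsilon)x$ independently. By multilinearity and non-negativity, the expected value is
$$
F((1-\varepsilon)x)\ge(1-\varepsilon)^kF(x).
$$
By Hoeffding's inequality, some constraint fails with probability at most $n'\exp(-2\varepsilon^2\ln^2(n+n'))$. In that case return $\mathbf 0$.

If $f(\mathbf 0)=0$, multilinearity gives $\partial_if(\mathbf 0)=f(e_i)$. So (12) bounds $F$ on the whole cube by $O(F(\mathbf 0)+\sum_iF(e_i))$. Width makes $\mathbf 0$ and all unit vectors $e_i$ feasible, so this is $O(n)$ times the integer optimum. Failures therefore cost an $o(1)$ fraction of the optimum as $n\to\infty$. Rescaling $\varepsilon$ proves the first claim.

For hardness, take (8) for the pair $(\rho+\varepsilon,0)$, with $\delta$ as in the proof of Theorem 2(a). Make three replacements.

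- Each variable becomes the average of $R$ Boolean copies.
- Each homogeneous equation becomes two inequalities with right-hand side $\xi$.
- Each term becomes its average over all choices of copies.

By multilinearity, the new objective equals $F$ at the vector of averages. Every constraint has norm $O(R^{-1/2})$. The constraints are thus wide when $R$ is a sufficiently large constant multiple of the size of (8). Choose $R$ also divisible by the denominators of $z_1,\dots,z_M$. Then the point in Lemma 5(a) is realized by Boolean copies, and Lemma 5(b) applies to every feasible Boolean point when the formula is unsatisfiable. The argument of Theorem 2(a) finishes the proof. ∎

### 4.3 DR-submodular objectives

**Corollary 1.** *Let $\Gamma$ consist of non-negative $C^1$ DR-submodular functions and contain $x_1(1-x_2)$. Then $\rho_h(\Gamma)=(1-h)/4$. For every $\varepsilon>0$, the lower bounds of Theorem 2 hold at ratio $(1-h)/4+\varepsilon$ for objectives of the form $\frac1N\sum_{i\le N}x_{2i-1}(1-x_{2i})$ with $2N\le n$. They also hold for non-negative softmax extensions, scaled to total weight one.*

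*Proof.* The lower bound on $\rho_h$ is the Lyapunov argument of Du et al. (2022), run along a segment. The resulting midpoint inequality is implicit in Zhang et al. (2024). For a non-negative $C^1$ DR-submodular $f$ and points $x,z$ of its cube, Lemmas 2.1 and 2.2 of Mualem and Feldman (2023) give
$$
\langle\nabla f(x),z-x\rangle\ge(1-\|x\|_\infty)f(z)-2f(x).
$$
Put $x(t)=(1-t)a+ty$, so that $1-\|x(t)\|_\infty\ge(1-t)(1-h)$. Averaging over distributions of $z$ with mean $y$ yields
$$
(1-t)\frac{d}{dt}f(x(t))\ge(1-t)(1-h)f^+(y)-2f(x(t)).
$$
Consequently
$$
\frac{f(x(t))}{(1-t)^2}-\frac{(1-h)f^+(y)}{1-t}
$$
is non-decreasing on $[0,1)$. Comparing $t=1/2$ with $t=0$ gives $f(x(1/2))\ge(1-h)f^+(y)/4$.

For the upper bound, take $f=x_1(1-x_2)$, $a=(0,h)$ and $y=(s,1-s)$. Mixing $(1,0)$ and $(0,1)$ shows $f^+(y)\ge s$, while
$$
f(x(t))=ts\big((1-t)(1-h)+ts\big)\le s\Big(\frac{1-h}{4}+s\Big).
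$$
Let $s\downarrow0$, and apply Theorem 2 to the family $\{f\}$.

The softmax extension of a kernel $L$ is $\ln\det(I+\operatorname{diag}(x)(L-I))$ (Gillenwater et al., 2012). For the positive definite kernel
$$
L=\begin{pmatrix}1+\delta^2&\delta\\ \delta&1\end{pmatrix},
$$
it equals $\ln(1+\delta^2x_1(1-x_2))$. The same $a$ and $y$ bound its threshold by $\frac{1-h}{4}\cdot\frac{\delta^2}{\ln(1+\delta^2)}$. Take a small rational $\delta$. Sums over disjoint pairs correspond to block-diagonal kernels. ∎

### 4.4 Revenue maximization

In the model of Soma and Yoshida (2017), after rescaling investments to $[0,1]$, an investment $x_i$ makes user $i$ an advocate with probability $1-e^{-\lambda x_i}$. An undirected edge earns its weight when exactly one endpoint is an advocate. Its term is
$$
f_\lambda(x_1,x_2)=e^{-\lambda x_1}+e^{-\lambda x_2}-2e^{-\lambda(x_1+x_2)}.
$$
Since $\partial_1^2f_\lambda=\lambda^2e^{-\lambda x_1}(1-2e^{-\lambda x_2})$, this function is not DR-submodular when $\lambda>\ln2$. Theorem 3 still applies for each fixed $\lambda$.

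**Corollary 2.** *Over polytopes containing the origin, the threshold satisfies*
$$
\rho_0(\{f_\lambda\})=\frac{\ln4+o(1)}{\ln\lambda}\qquad\text{as }\lambda\to\infty.
$$

*Proof.* Write $\rho$ for the threshold. Put $K=(\ln\lambda)^{1/3}$ and $\psi(\sigma)=2e^{-\sigma/2}-2e^{-\sigma}$. Frullani's integral gives $\int_0^\infty\psi(\sigma)\,d\sigma/\sigma=\ln4$.

*Upper bound.* For $s\in[K/\lambda,1/K]$, the point $(s,s)$ is a mixture of $(K/\lambda,0)$, $(0,K/\lambda)$ and $(1,1)$, with weight at most $s$ on the last. Hence
$$
f_\lambda^+(s,s)\ge(1-1/K)(1-e^{-K}).
$$
Also $f_\lambda(ts,ts)=\psi(2\lambda ts)$. Integrating (2) over this range of $s$ against $ds/s$ gives
$$
\rho\,(1-o(1))\ln(\lambda/K^2)\le\ln4 .
$$

*Lower bound.* For $y\ne\mathbf 0$, put $S=\lambda(y_1+y_2)\le2\lambda$. Convexity of the exponential gives $f_\lambda(ty)\ge\psi(St)$. The function $\min\{1,S\}$ is concave in $y$ and dominates $f_\lambda$, so it dominates $f_\lambda^+$.

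Let $\nu$ give weight $1-1/K$ to the density $1/(t\ln(K\lambda))$ on $[1/(K\lambda),1]$, and weight $1/K$ to the uniform distribution on $[0,1]$. If $S\ge K$, the first part contributes at least
$$
\frac{1-1/K}{\ln(K\lambda)}\int_{2/K}^K\psi(\sigma)\frac{d\sigma}{\sigma}=\frac{\ln4-o(1)}{\ln\lambda}.
$$
If $S<K$, use $1-e^{-S/2}\ge\min\{1,S\}/3$. The second part contributes at least
$$
\frac1K\int_0^1\psi(St)\,dt=\frac{2(1-e^{-S/2})^2}{KS}\ge\frac{2\min\{1,S\}}{9K^2}.
$$
For large $\lambda$, the coefficient $2/(9K^2)$ exceeds $\ln4/\ln\lambda$. In both cases (2) holds with the claimed ratio. ∎

## 5 Conclusions

For sums of local Lipschitz functions over general convex sets, one procedure is optimal up to an arbitrarily small additive error, unless P = NP. It maximizes the termwise concave envelope and then searches the segment back to the given feasible point. The constant $1/4$ of Du et al. (2022) is the value of criterion (2) for DR-submodular functions, with $\nu$ concentrated at $t=1/2$.

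Two questions remain. First, FW-Env needs the individual terms, and its arithmetic work is exponential in their arity. For which families of unbounded arity can $\rho_h(\Gamma)$ be reached with polynomially many gradient queries, as it can for DR-submodular functions? Second, the hard polytopes use equations that couple many blocks. Which narrower classes of polytopes have the same thresholds for every $\Gamma$?
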